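# Universally Competitive Cache Networks: Tight Mean-Delay Bounds for Ranked Demands with Extra Storage

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study cache networks of counting queues in which all responses carrying the same item merge, and each link has equal rates in its two directions. Merging is known to make a network stable under every demand. We show that it also lets one design be nearly optimal under every demand that follows a known popularity ranking. Take any topology with node set $V$, $k$ query nodes and $N$ items. Without seeing any request rates, a randomized polynomial-time algorithm chooses placements, routes and service rates. Each query node then has expected mean delay within a factor $O(\log k\log N)$ of what it would get if all caches and links were statically allocated to it alone. Link rates are respected exactly, while caches grow by a factor $O(\log N)$ plus $O(\log|V|)$ slots. Both factors are optimal. For Zipf demands with exponent $\gamma$, the cache factor drops to $1+\varepsilon$. The delay factor is then $O(\log k)$ for $\gamma<1$, which is again optimal, and $O(\log k\,(\log N)^{\gamma-1})$ for $\gamma>1$. If only responses to the same query node merge, the delay factor can be $\Omega(k)$.**

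***Index Terms*—cache networks, counting queues, oblivious design, multicast**

## I. Introduction

The designer of a cache network decides where items are stored, how responses travel, and how link capacity is divided. The standard algorithms take the request rates as input, or learn them, and approximate the *gain* over a network with empty caches [1]–[5]. When the optimal cost is small, such a guarantee says little about the cost itself. Ioannidis and Yeh [5] pose guarantees on the cost as an open question.

Li and Ioannidis [1] introduced *counting queues*, in which responses of the same request type merge. Networks of these queues are stable whatever the demand, but their designs still depend on the demand. The authors name merging by item, and coping with changing demand, as open directions.

This paper asks whether merging can make a design *good* whatever the demand. That is a strong requirement. All traffic might come from a single query node, so the design must serve every node about as well as a network built for that node alone. These $k$ private networks may fill the same caches and saturate the same links in incompatible ways.

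We show that merging by item reconciles them up to logarithmic factors. We assume equal rates in the two directions of a link and a popularity order shared by all query nodes. The cost is linear (mean delay), routes are part of the design, and guarantees hold in expectation over a design drawn once. Our contributions are as follows.

- One design is $O(\log k\log N)$-competitive for all ranked demands, on any topology. It enlarges caches by a factor $O(\log N)$ plus $O(\log|V|)$ slots (Thm. 1(a)).
- A second design needs only the factor $1+\varepsilon$, plus the additive slots. It is polylogarithmically competitive for power-law demands of every fixed exponent (Thm. 1(b)).
- Both follow from a Kraft-type condition. If $\sum_i 1/m_i=O(1)$, then with a constant storage factor and the additive slots, every node can receive each item $i$ within $O(\log k)$ times its private delay for a catalog of $m_i$ items (Thm. 2).
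- The delay and storage factors of the first design are optimal, as is the delay factor of the second for exponents below one. With the per-type queues of [1], the best ratio can be $k/2$ or more (Thm. 4).

The technical core is Thm. 3. Suppose each of $k$ nodes has a random path to storage, and each path separately fits one common budget of bandwidth and storage. Then a single random forest serves all the nodes within essentially that budget, and stretches each node's own delay by $O(\log k)$ in expectation.

Sec. II discusses earlier work and Sec. III gives the model. Secs. IV and V state the upper and lower bounds, and Sec. VI concludes. Proofs are in the Appendix.

## II. Related Work

Submodular optimization gives $1-1/e$ guarantees on the caching gain for linear costs [3], [4], joint routing [5], M/M/1 queues [2], and approximations of counting queues [1]. Link capacities are added to joint caching and routing in [6].

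When the cost is distance and links never congest, Baev et al. [7] approximate the cost within a constant for known demand. In that setting, Ko and Rubenstein [8] place equally popular items so that every node finds all of them within three times its individually optimal radius. In our setting delays also depend on how link capacity is divided. Naderializadeh et al. [9] give a coded scheme for caches at the users that is universal in another sense: it does not depend on the delivery network.

Our notion of competitiveness is that of oblivious routing [10], which concerns unicast congestion and involves no storage decisions. Network coding lets multicast receivers share links without losing throughput [11]. We use no coding, and we bound delay.

The closest structural result we know is by Chuzhoy, Parter and Tan [12]. If all pairs in an $n$-node graph have $m$ edge-disjoint paths of length at most $D$, they find $m$ spanning trees with diameter $O(D\log n)$ and congestion $O(\log n)$. In a queueing delay these two logarithms would multiply. Thm. 3 loses a single logarithm, gives every node its own delay target, and also chooses the sources under storage constraints.

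Several of our tools are borrowed. Aggregation in levels with random representatives comes from buy-at-bulk network design [13], [14]. The ball growing follows [15], the filtering follows [16], and prices are removed by multiplicative weights [17]. The grid lower bound combines the logarithmic divergence of square-root costs in the plane, known from optimal channel networks [18], with the Pólya urn flow [19].

## III. Problem Formulation

### A. System Model

*1) Network and Caches:* The network is a connected undirected graph $G(V,E)$. Edge $e$ consists of two opposite arcs, each with service rate $\mu_e>0$, and we write $b_e=1/\mu_e$. The catalog is $\{1,\dots,N\}$ with $N\ge4$. Node $u$ has $c_u\in\mathbb N$ slots, and $\sum_u c_u\ge N$. The set of query nodes is $\mathcal Q\subseteq V$, with $|\mathcal Q|=k\ge2$. Logarithms are to base 2.

*2) Designs:* A *design* gives each item $i$ a nonempty set $S_i$ of nodes that store it, and a rate $\mu_a^i\ge0$ on each arc $a$, with $\sum_i\mu_a^i\le\mu_a$. It is *feasible* if every node $u$ stores at most $c_u$ items.

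An origin server is a node with $c_u\ge N$, and it can always keep the whole catalog. The item-specific designated servers of [1] are covered by counting their slots in $c_u$ and keeping their copies on top of our designs. This takes at most $c_u$ further slots at $u$.

*3) Queues:* As in [1], requests travel instantly and only responses queue. Each arc $a$ has one counting queue per item $i$, with exponential service at rate $\mu_a^i$. A response that finds this queue busy merges with the packet in service. Packets record their destinations and are split where routes branch.

By memorylessness, a response spends an exponential time of rate $\mu_a^i$ in the queue, whether or not it merges. This gives the following fact.

**Lemma 1.** *A response for item $i$ on path $p$ has mean delay $\sum_{a\in p}1/\mu_a^i$, regardless of the other requests.*

The best routing for item $i$ is therefore a shortest-path forest. We write $\delta_{vi}$ for the distance from $S_i$ to $v$ under the arc lengths $1/\mu_a^i$.

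### B. Demands and Competitiveness

Node $v\in\mathcal Q$ requests item $i$ at Poisson rate $\lambda_{vi}\ge 0$. By Little's law, the expected sum of all counters is

$$C(\lambda)=\sum_{v,i}\lambda_{vi}\delta_{vi},$$

where $0\cdot\infty=0$. This is the linear cost of [1], and it is exact for the counting network. Let $\mathrm{OPT}(\lambda)$ be its minimum over feasible designs. Per-type queues cannot beat $\mathrm{OPT}$, since pooling an item's rates on an arc only lowers delays.

A demand is *ranked* if $\lambda_{v1}\ge\dots\ge\lambda_{vN}$ for every $v$. It is *$\gamma$-regular* if, in addition, $i^\gamma\lambda_{vi}$ is non-decreasing in $i$. For example, $\lambda_{vi}=\lambda_v i^{-\gamma_v}$ is $\gamma$-regular for any $\lambda_v\ge0$ and $0\le\gamma_v\le\gamma$.

A random design is *$\alpha$-competitive* on a family of demands if $\mathbb E[C(\lambda)]\le\alpha\,\mathrm{OPT}(\lambda)$ for every $\lambda$ in the family. The benchmark $\mathrm{OPT}$ always uses the original capacities $c_u$. Both families above contain demands supported on one query node. Hence competitiveness also compares each node with the best design for that node alone.

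### C. Private Networks

For $1\le m\le N$, let $T_v(m)$ be the minimum of $\frac1m\sum_{i\le m}\delta_{vi}$ over feasible designs for a catalog of $m$ items. This is the *private delay* of $v$.

**Lemma 2.** *A design attaining $T_v(m)$ can be computed in polynomial time, with simple paths that use each edge in one direction only. The function $T_v$ is non-decreasing. For ranked $\lambda$, every feasible design satisfies*

$$\sum_i\lambda_{vi}\delta_{vi}\ \ge\ \max\Big\{\sum_i\lambda_{vi}T_v(i),\ N\lambda_{vN}T_v(N)\Big\}.\tag{1}$$

The proof is in Appendix A.

## IV. Main Results

Fix $\varepsilon\in(0,1]$. Constants in $O(\cdot)$ may depend on $\varepsilon$ and $\gamma$, and on nothing else.

### A. Universal Designs

**Theorem 1.** *Given only the network and $N$, each of the following random designs can be sampled in expected polynomial time. Neither stores anything at nodes with $c_u=0$.*

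*(a) A design that stores $O(c_u\log N+\log|V|)$ items at each node $u$ and is $O(\log k\log N)$-competitive on ranked demands.*

*(b) A design that stores at most $(1+\varepsilon)c_u+O(\log|V|)$ items at each node $u$ and, for every $\gamma\ge0$, is $O(h_\gamma\log k)$-competitive on $\gamma$-regular demands, where*

$$h_\gamma=\begin{cases}1,&\gamma<1,\\ \log\log N,&\gamma=1,\\ (\log N)^{\gamma-1},&\gamma>1.\end{cases}$$

The proof is in Appendix E. The storage bounds hold with probability one. Part (b) uses the same design for all exponents. For the exponent $1.2$ used in the experiments of [1], its ratio is $O(\log k\,(\log N)^{0.2})$.

### B. A Kraft-Type Condition

Both parts follow from a statement that does not mention demand.

**Theorem 2.** *Let $m_1,\dots,m_N\in\{1,\dots,N\}$ and $H=\sum_i1/m_i$. In expected polynomial time one can sample a design with*

$$\mathbb E[\delta_{vi}]\le O(H\log k)\,T_v(m_i)\qquad\text{for all } v\in\mathcal Q\text{ and all } i.$$

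*It stores at most $(1+\varepsilon)Hc_u+O(\log|V|)$ items at each node $u$, and none if $c_u=0$.*

The proof is in Appendix D. Informally, item $i$ receives a $1/m_i$ share of every resource, and all query nodes use this share at once.

### C. Sharing One Item

A *port* of $v$ is a simple path $P$ that starts at $v$, together with rates $w_e(P)>0$ on its edges. The path may have no edges, and we set $w_e(P)=0$ off the path. Its length is

$$\mathrm{len}(P)=\sum_{e\in P}\big(b_e+1/w_e(P)\big).$$

For $w\in\mathbb R_+^E$ and $S\subseteq V$, let $\mathrm{dist}_w(v,S)$ be the distance from $v$ to $S$ under the edge lengths $b_e+1/w_e$. The term $b_e$ reflects that no allocation can make a link faster than $\mu_e$.

**Theorem 3.** *Let $\beta_e>0$, $y_u\ge0$ and $\tau_v\ge0$. Suppose each $v\in\mathcal Q$ is given a finite distribution over its ports such that, for all $e$ and $u$,*

$$\mathbb E[w_e(P)]\le\beta_e,\qquad \mathbf P(P\text{ ends at }u)\le y_u,\qquad \mathbb E[\mathrm{len}(P)]\le\tau_v.\tag{2}$$

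*Then in expected polynomial time one can sample a pair $(S,w)$ such that, for all $e$, $u$ and $v$,*

$$\mathbb E[w_e]\le O(\beta_e),\qquad \mathbf P(u\in S)\le(1+\varepsilon)y_u,\qquad \mathbb E[\mathrm{dist}_w(v,S)]\le O(\log k)\,\tau_v.$$

The proof is in Appendices B and C. Taking one port per node could exceed the budgets $\beta$ and $y$ by a factor $k$. Note that the bound does not depend on the spread of the $\tau_v$ or of the link rates.

### D. Algorithm Overview

The algorithm behind Thm. 2 has three steps.

**Step 1: Private designs.** For each $v$ and $i$, compute a design attaining $T_v(m_i)$. Its $m_i$ paths serve as ports.

**Step 2: Sharing.** Independently for each item $i$, apply Thm. 3 to these ports to obtain $(S_i,w^i)$.

**Step 3: Scaling.** On both arcs of each edge $e$, set

$$\mu_e^i=\mu_e\,\frac{w_e^i}{\sum_jw_e^j},\tag{3}$$

with $0/0=0$. Start over if some node exceeds its storage bound.

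### E. Time Complexity

We count arithmetic operations. Step 1 solves $kN$ minimum-cost flow problems. For each item, Step 2 runs the construction of Appendix B an expected $O(r\log r)$ times, where $r\le|E|+k$. Each run handles $O(k\log k)$ levels, with one all-pairs shortest-path computation and polynomial bookkeeping per level. Step 3 succeeds with probability at least $1/2$. The total is polynomial in $|V|$ and $N$.

## V. Lower Bounds

In this section a design may be random. It may store any number of items at nodes with $c_u>0$, and none elsewhere.

**Theorem 4.** *(a) For every large square $k$ and every $N\ge k$, there is a grid on which every design has ratio $\Omega(\log k\log N)$ on ranked demands, and $\Omega(\log k)$ on $0$-regular demands.*

*(b) Let $k$ be a power of two, $N=k^2$ and $\alpha\ge1$. There is a tree with $2k-1$ nodes and $k$ caches of size $k$ on which every design that is $\alpha$-competitive on ranked demands uses, in expectation, at least $\frac18\log N$ times the total storage.*

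*(c) If each pair $(v,i)$ must use its own queues, there is a star on which every design has ratio at least $k/2$ on $0$-regular demands.*

The proof is in Appendix F. Parts (a) and (b) match the two factors of Thm. 1(a), and part (a) also matches Thm. 1(b) for $\gamma<1$. Part (c) shows that merging across query nodes is essential.

Some knowledge of popularity is also necessary. On a single link from an origin to a node without storage, demands for one unknown item force the ratio $N$.

## VI. Conclusion

When responses merge by item and links are symmetric, a popularity ranking and some extra storage suffice for a design whose mean delay is nearly optimal at every query node. The design need not be recomputed when request rates change, as long as the ranking stays the same.

Our benchmark is the best static division of link rates, as in [1]. We do not compare against dynamic link schedulers, and we do not treat higher moments of the counters. We also leave open whether $h_\gamma$ is necessary for $\gamma\ge1$, and whether the additive $O(\log|V|)$ slots can be removed.

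## Appendix

### A. Proof of Lemma 2

Fix paths for the $m$ items, and let $n_a$ of them use arc $a$. By Cauchy–Schwarz, an equal split of $\mu_a$ is best, and it gives total delay $\sum_an_a^2/\mu_a$. So $mT_v(m)$ is the minimum of this sum over integer flows of value $m$ into $v$ in which each node $u$ supplies at most $c_u$.

Replacing arc $a$ by $m$ unit arcs of costs $(2j-1)/\mu_a$, for $j=1,\dots,m$, gives a minimum-cost flow problem. An optimal flow is acyclic. It therefore splits into simple paths and uses each edge in one direction only.

Deleting the slowest item shows that $T_v(m-1)\le T_v(m)$. Every feasible design has

$$\sum_{i\le m}\delta_{vi}\ge mT_v(m)\ge\sum_{i\le m}T_v(i).$$

A ranked vector is a non-negative combination of indicators of prefixes, which gives the first bound in (1). The case $m=N$ gives the second. ∎

### B. A Priced Version of Theorem 3

Let $L=\log k$ and fix $\eta\in(0,1/4]$. In this appendix constants may depend on $\eta$. We call the query nodes *users*, and allow there to be fewer than $k$ of them.

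**Lemma 3.** *Assume (2) with all $\tau_v>0$. Let prices $\ell_e>0$ and weights $d_v>0$ satisfy $\sum_e\ell_e\beta_e\le L$ and $\sum_vd_v\tau_v\le1$. In polynomial time one can sample $(S,w)$ with $\mathbf P(u\in S)\le(1+C_0\eta)y_u$ for all $u$, where $C_0$ is an absolute constant, and*

$$\mathbb E\Big[\sum_e\ell_ew_e+\sum_vd_v\,\mathrm{dist}_w(v,S)\Big]=O(L).$$

*Proof.* We call $\sum_e\ell_ew_e$ the *price* of a rate vector $w$. Let $J$ be the least integer with $4^{J-1}\ge k/\eta$, and let $K=k^24^J$. Both $J$ and $\log K$ are $O(L)$.

*1) Preparing the ports.* Condition the distribution of each user $v$ on the port having length at most $\tau_v/\eta$ and price at most $L/\eta$. By Markov's inequality this event has probability at least $1-2\eta$. Call the resulting ports *filtered*. They satisfy $\mathbb E[w_e(P)]\le2\beta_e$. Put

$$\bar y_u=\frac{y_u}{(1-2\eta)(1-\eta)}.$$

Say that $v'$ *dominates* $v$ if $d_{v'}\ge Kd_v$. Truncate each filtered port of $v$ at its first node that lies on a filtered port of a user dominating $v$. A port that has such a node is *cut*, and the others are *whole*. From now on, "port" without qualification means a port after this operation.

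If an edge lies on ports of two users, then neither user dominates the other. Hence:

**(F1)** The weights of all users with a port through a given edge lie within a factor $K$ of each other.

*2) Levels and clusters.* Let $t_v$ be the integer with $4^{t_v-1}\le d_v<4^{t_v}$. User $v$ *takes part* in the levels $t_v\le t<t_v+J$. At level $t$, edge $e$ has length

$$\rho_t(e)=b_e+2^{-t}\sqrt{\ell_e}.$$

We also write $\rho_t$ for the lengths of edge sets and for distances. Note that $\rho_s\le2^{t-s}\rho_t$ for $s\le t$.

Let $M_t(v)$ be the least $M$ such that the port of $v$ has $\rho_t(P)\le M$ with probability at least $1-\eta$. Then $\rho_t(P)\ge M_t(v)$ with probability at least $\eta$.

Treat each level $t$ separately. Consider the pairs $(v,u)$ in which $v$ takes part in level $t$, $u\in V$, and $\rho_t(v,u)\le M_t(v)$. Scan them in non-decreasing order of distance, skipping users that have stopped. A node is *saturated* once its visitors have total weight at least $4^t$.

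- If $u$ is not saturated, $v$ becomes a *visitor* of $u$.
- If $u$ is saturated, $v$ *stops* at $u$, and we set $R_t(v)=\rho_t(v,u)$.

If $v$ never stops, set $R_t(v)=M_t(v)$. Every participant weighs less than $4^t$, so the scan has the following properties.

**(F2)** The visitors of any node at level $t$ weigh less than $2\cdot4^t$ in total.

**(F3)** User $v$ visits every node at distance less than $R_t(v)$, and none at distance greater than $R_t(v)$. If $v$ never stops, it visits every node at distance at most $R_t(v)$.

Now go through the saturated nodes in order of saturation. Declare a node a *center* if it shares no visitor with an earlier center. The visitors of each center form a *cluster*.

Suppose $v$ stopped at $u$ and is in no cluster. Then either $u$ is a center, or $u$ shares a visitor with a center that was saturated earlier. Add $v$ to the cluster of that center. In the second case, both visits of the shared visitor were scanned before $v$ stopped, so both have distance at most $R_t(v)$. Hence:

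**(F4)** Each cluster weighs at least $4^t$, and each member $v$ is within distance $3R_t(v)$ of the center.

If $v$ takes part in level $t$ and is in no cluster, call the pair $(v,t)$ *isolated*. In that case $v$ never stopped at level $t$.

*3) Elections.* Independently, each cluster at each level elects one member, with probability proportional to weight. Call $(v,t)$ *active* if $t=t_v$ or if $v$ was elected at level $t-1$. By (F4) and the definition of $t_v$,

$$\mathbf P\big((v,t)\text{ is active}\big)\le d_v/4^{t-1}.\tag{4}$$

Since $d_v<4^{t_v}$, the expected number of active pairs is at most $3k$.

Start with $S=\emptyset$ and $w=0$. To *install a path at level $t$*, add $2^t/\sqrt{\ell_e}$ to $w_e$ on each of its edges. If the path has $\rho_t$-length $x$, the added price is at most $4^tx$. Its length under $b_e+1/w_e$ is from then on at most $x$, in either direction.

In each cluster at level $t$, install at level $t$ a shortest path from each active member to the center. Also install at level $t$ a shortest path from the center to the elected member $v'$. These paths lead from each active pair of the cluster to the active pair $(v',t+1)$.

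If $(v,t_v+J)$ is active, call it *exhausted*. In that case sample an untruncated filtered port of $v$, add its own rates to $w$, and add its end to $S$. By (4), this happens with probability at most $\eta/k$ for each $v$.

*4) Isolated pairs.* For an isolated pair $f=(v,t)$, let $\mathcal P_f$ be the port distribution of $v$ conditioned on $\rho_t(P)\le R_t(v)$. Recall that $R_t(v)=M_t(v)$ here. Let $q_f(u)$ be the probability under $\mathcal P_f$ of a whole port that ends at $u$. Then

$$q_f(u)\le\bar y_u,\quad\text{and}\quad q_f(u)>0\text{ only if } v\text{ visits } u\text{ at level } t.\tag{5}$$

Below, sums over $u$ omit the nodes with $\bar y_u=0$.

Keep a counter $z_u$ at each node, initially zero. Process the active isolated pairs in non-increasing order of level. For the current pair $f=(v,t)$, compute the overlap

$$o_f=\sum_uq_f(u)\,z_u/\bar y_u.$$

*Case $o_f\le\eta$.* The pair $f$ becomes a *root*. It claims the amount $q'_f(u)=q_f(u)(1-z_u/\bar y_u)$ at each node $u$. In $\mathcal P_f$, multiply the probability of each whole port ending at $u$ by $1-z_u/\bar y_u$. The total mass is now $1-o_f\ge1-\eta$. Normalize, sample a port, and install it at level $t$. Then add $q'_f(u)$ to each $z_u$.

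If the sampled port is whole, add its end to $S$. If it is cut, its last node lies on a filtered port of a user $v^+$ that dominates $v$. Add $1/k$ times the rates of that filtered port to $w$. This *hand-off* has price at most $L/(\eta k)$, and it leads from the cut to $v^+$ by a path of length at most $k\tau_{v^+}/\eta$.

*Case $o_f>\eta$.* The pair $f$ becomes a *follower*. It picks an earlier root $g$ with probability

$$\frac1{o_f}\sum_u\frac{q_f(u)q'_g(u)}{\bar y_u}\ \le\ \frac1\eta\sum_u\frac{q_f(u)q_g(u)}{\bar y_u}.\tag{6}$$

These probabilities sum to one, because $z_u$ is the sum of the earlier claims at $u$. Install a shortest path from the user of $f$ to the user of $g$, at the level of $f$.

This completes the construction.

*5) Storage.* By (5), the update keeps $z_u\le\bar y_u$. Given the elections, a root $g$ adds $u$ to $S$ with probability at most $q'_g(u)/(1-\eta)$. So the roots together add $u$ with probability at most $\bar y_u/(1-\eta)$. The exhausted pairs add $u$ with probability at most $\eta\bar y_u$. The sum is at most $(1+C_0\eta)y_u$.

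*6) Cost in terms of the radii.* The *leg* of user $v$ is the following walk. It starts at the pair $(v,t_v)$ and follows cluster paths until it reaches an exhausted or isolated pair. If that pair is a follower, it continues to the chosen root. Finally it follows the sampled port, and ends in $S$ or at a cut.

For $f=(v,t)$, let $W_f$ be the total weight of the users whose legs start at $f$ or reach $f$ by cluster paths. Then $W_{(v,t_v)}=d_v$. If $v$ is elected at level $t$, then $W_{(v,t+1)}$ is the sum of $W_{(v',t)}$ over the members $v'$ of its cluster. Otherwise it is zero. Elections are independent, so induction on $t$ gives $\mathbb E[W_f]\le d_v$.

Put $Y_f=4^t\,\mathbf 1\{f\text{ active}\}+W_f$. By (4), $\mathbb E[Y_f]\le5d_v$. For distinct pairs $f=(v,s)$ and $g=(v',t)$ with $s\le t$, we claim that

$$\mathbb E\big[Y_f\,\mathbf 1\{g\text{ active}\}\big]\le5d_v\,\mathbf P(g\text{ active}).\tag{7}$$

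The activity of $g$ is either certain or decided by one election at level $t-1$. The variable $Y_f$ is either constant or depends only on the election in the cluster of $v$ at level $s-1$ and on elections at lower levels. So the two are independent, unless $s=t$ and $v,v'$ compete in the same election. In that case their product is zero. This proves (7).

Let $\Sigma=\sum_v\sum_td_vR_t(v)$, where $t$ ranges over the levels in which $v$ takes part. We bound the expected price plus the expected weighted length of the legs, piece by piece.

- *Cluster paths.* By (F4), the path from $v$ to its center contributes at most $5d_v\cdot3R_t(v)$. The path from the center to $v$, when $v$ is elected, contributes at most $2d_v\cdot3R_t(v)$.
- *Exhausted pairs.* Their expected price is at most $L$. Their expected weighted length is at most $\sum_vd_v\tau_v/\eta\le1/\eta$.
- *Roots.* The port of a root $(v,t)$ contributes at most $5d_vR_t(v)$, not counting the legs that arrive through followers.
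- *Hand-offs.* Their expected price is at most $3k\cdot L/(\eta k)=O(L)$. They are not part of the legs, and we treat their lengths below.

It remains to treat followers. Suppose $f=(v,s)$ picks $g=(v',t)$, so $s\le t$. By (5) and (6), some node is visited by $v$ at level $s$ and by $v'$ at level $t$. By (F3),

$$\rho_s(v,v')\le R_s(v)+2^{t-s}R_t(v').$$

The legs through $f$ then travel at most $R_t(v')$ further. So $f$ contributes at most

$$Y_fR_s(v)+2Y_f2^{t-s}R_t(v').$$

The first terms sum to at most $5\Sigma$ in expectation. For the second terms, fix $g$. By (5) and (F2), for every node $u$ and level $s$,

$$\sum_{\text{isolated } f=(v,s)}d_v\,q_f(u)/\bar y_u\le2\cdot4^s.$$

Combining this with (6), (7) and $\sum_uq_g(u)\le1$, the expected sum of the second terms for $g$ is at most

$$\frac{20}\eta\,\mathbf P(g\text{ active})\,R_t(v')\sum_{s\le t}2^{t-s}4^s\ \le\ \frac{160}\eta\,d_{v'}R_t(v'),$$

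where the last step uses (4).

Let $X_0$ be the weighted length of the legs. We have shown that the expected price and $\mathbb E[X_0]$ are both $O(\Sigma+L)$.

Now let $X=\sum_vd_v\,\mathrm{dist}_w(v,S)$. Suppose the leg of $v$ ends at the cut port of a root $(v',t)$ that hands off to $v^+$. Since $t_v\le t<t_{v'}+J$, we have $d_{v'}\ge4^{t-J}>4^{-J}d_v$. Hence $d_{v^+}\ge k^2d_v$.

Weights thus increase strictly along hand-offs, so every user reaches $S$ and $X$ is finite. Beyond its leg, $v$ adds to $X$ at most

$$d_v\Big(\frac{k\tau_{v^+}}\eta+\mathrm{dist}_w(v^+,S)\Big)\le\frac1{k\eta}+\frac X{k^2}.$$

Summing over $v$ gives $X\le X_0+1/\eta+X/k$. Since $k\ge2$, we get $X\le2X_0+2/\eta$.

*7) Bounding the radii.* It remains to show that $\Sigma=O(L)$. For a port $P$ of $v$, let $P^t$ be the set of its edges whose first endpoint along $P$ is visited by $v$ at level $t$.

If $\rho_t(P)\ge M_t(v)$, then $\rho_t(P^t)\ge R_t(v)$. This is clear when $P^t=P$. Otherwise $P^t$ contains the part of $P$ up to its first unvisited node, and (F3) applies. Therefore

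$$\eta R_t(v)\le\mathbb E[\rho_t(P^t)].\tag{8}$$

Fix $P$ and an edge $e$ that lies in some $P^t$. Let $t_0$ be the first such level. A geometric sum and the AM–GM inequality give

$$\sum_{t:\,e\in P^t}2^{-t}\sqrt{\ell_e}\ \le\ 2\cdot2^{-t_0}\sqrt{\ell_e}\ \le\ \frac L{w_e(P)}+\frac{\ell_ew_e(P)}{L\,4^{t_0}}.$$

Each $b_e$ is counted in at most $J$ levels. Hence

$$\sum_t\rho_t(P^t)\le(J+L)\,\mathrm{len}(P)+\frac1L\sum_t4^{-t}\sum_{e\in P^t}\ell_ew_e(P).$$

Take expectations, multiply by $d_v$, and sum over $v$. The first term gives at most $(J+L)/\eta$.

For the second term, fix an edge $e$. By (F1), only $O(J+\log K)=O(L)$ levels contribute. At each such level $t$, every contributing user visits an endpoint of $e$, so by (F2) these users weigh at most $4\cdot4^t$ in total. Each of them has $\mathbb E[w_e(P)]\le2\beta_e$. The second term therefore gives at most

$$\frac1L\cdot O(L)\cdot8\sum_e\ell_e\beta_e=O(L).$$

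By (8), $\Sigma=O(L)$. ∎

### C. Proof of Theorem 3

If $\tau_v=0$, the ports of $v$ have no edges, so $y_v\ge1$. Remove such users and add them to $S$ at the end. This respects the storage bound.

Index the edges and the remaining users by $j=1,\dots,r$. For a pair $(S,w)$, put

$$\psi_e=w_e/\beta_e,\qquad \psi_v=\mathrm{dist}_w(v,S)/(L\tau_v).$$

Given a probability vector $p$ on these indices, let $p'_j=(p_j+1/r)/2$. Apply Lemma 3 with $\ell_e=Lp'_e/\beta_e$ and $d_v=p'_v/\tau_v$. It gives $\mathbb E[\sum_jp'_j\psi_j]=O(1)$.

By Markov's inequality, there is a constant $A$ such that $\sum_jp'_j\psi_j\le A/2$ with probability at least $1-\eta$. Resample until this holds. The accepted pair satisfies

$$\sum_jp_j\psi_j\le A,\qquad \psi_j\le Ar,\qquad \mathbf P(u\in S)\le\frac{1+C_0\eta}{1-\eta}\,y_u.$$

Choose $\eta$ so that the last factor is at most $1+\varepsilon$.

Run $T=\lceil r\log r\rceil$ rounds, with multipliers $Z_j$ that are initially $1$. In each round take $p\propto Z$, draw a pair as above, and multiply each $Z_j$ by $1+\psi_j/(Ar)$. The sum of the multipliers grows by a factor of at most $1+1/r$ per round.

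Let $\Psi_j$ be the sum of $\psi_j$ over all rounds. Since $2^x\le1+x$ on $[0,1]$,

$$2^{\Psi_j/(Ar)}\le Z_j\le r\exp(T/r),$$

and so $\Psi_j\le3AT$. Output the pair of a uniformly random round. Then $\mathbb E[\psi_j]\le3A$ for every $j$. The storage bound holds in each round given the past, so it holds for the output. ∎

### D. Proof of Theorem 2

Fix an item $i$ and let $m=m_i$. For each $v$, take the design of Lemma 2 and choose one of its $m$ paths uniformly, reversed and with its rates. Each rate on $e$ is at most $\mu_e$, so the length of this port is at most twice its delay. Thus (2) holds with

$$\beta_e=\mu_e/m,\qquad y_u=c_u/m,\qquad \tau_v=2T_v(m).$$

Draw the pairs $(S_i,w^i)$ from Thm. 3 independently, and define rates by (3). These respect every link rate.

Condition on $(S_i,w^i)$ and fix a path that attains $\mathrm{dist}_{w^i}(v,S_i)$. On each of its edges, independence gives

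$$\mathbb E\Big[\frac1{\mu_e^i}\,\Big|\,S_i,w^i\Big]=b_e+\frac{b_e\sum_{j\ne i}\mathbb E[w_e^j]}{w_e^i}\le b_e+\frac{O(H)}{w_e^i}.$$

Since $m_j\le N$ for all $j$, we have $H\ge1$. Hence

$$\mathbb E[\delta_{vi}]\le O(H)\,\mathbb E[\mathrm{dist}_{w^i}(v,S_i)]\le O(H\log k)\,T_v(m_i).$$

The number $I_u$ of items at $u$ is a sum of independent indicators, with $\mathbb E[I_u]\le(1+\varepsilon)Hc_u$. In particular, $I_u=0$ if $c_u=0$. We have $\mathbb E[(1+\varepsilon)^{I_u}]\le\exp(\varepsilon\mathbb E[I_u])$ and $\varepsilon/\ln(1+\varepsilon)\le1+\varepsilon$. By Markov's inequality and a union bound, with probability at least $1/2$ every node satisfies

$$I_u\le(1+\varepsilon)^2Hc_u+\frac{1+\varepsilon}\varepsilon\ln(2|V|).$$

Conditioning on this event at most doubles each expected delay. Replacing $\varepsilon$ by $\varepsilon/3$ completes the proof. ∎

### E. Proof of Theorem 1

*(a)* Take $m_i=i$ in Thm. 2, so that $H\le1+\ln N$. Then $\mathbb E[\delta_{vi}]\le O(\log k\log N)\,T_v(i)$. Multiply by $\lambda_{vi}$, sum, and use (1).

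*(b)* Let $s=\lceil3(1+\ln N)/\varepsilon\rceil$ and $m_i=\min\{N,si\}$. Since $1/m_i\le1/N+1/(si)$, we have $H\le1+\varepsilon/3$. Thm. 2 with $\varepsilon/3$ gives the storage bound, and $\mathbb E[\delta_{vi}]\le O(\log k)\,T_v(m_i)$.

Fix $v$ and drop it from the notation. It suffices to show that $\sum_i\lambda_iT(m_i)$ is $O(h_\gamma)$ times the right side of (1).

For $i\le N/(2s)$, the blocks $\{si,\dots,si+s-1\}$ are disjoint and lie in the catalog. Each $j$ in block $i$ has $\lambda_j\ge(2s)^{-\gamma}\lambda_i$ and $T(j)\ge T(si)$. So

$$\sum_{i\le N/(2s)}\lambda_iT(m_i)\le2^\gamma s^{\gamma-1}\sum_j\lambda_jT(j).$$

For $i>N/(2s)$, use $T(m_i)\le T(N)$ and $\lambda_i\le(N/i)^\gamma\lambda_N$. Grouping these indices by the intervals $(N2^{-j-1},N2^{-j}]$ gives

$$\sum_{i>N/(2s)}\lambda_iT(m_i)\le2^\gamma N\lambda_NT(N)\sum_{0\le j\le\log(2s)}2^{j(\gamma-1)}.$$

Both $s^{\gamma-1}$ and the last sum are $O(h_\gamma)$. ∎

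### F. Proof of Theorem 4

Let $\lambda^{v,m}$ be the demand in which only $v$ makes requests, at unit rate for each of the first $m$ items. It is ranked, and it is $0$-regular when $m=N$.

*(a)* Let $k=n^2$ and take the grid $\{0,\dots,n+1\}^2$ with unit rates. Boundary nodes have $N$ slots. Interior nodes are the query nodes and have no slots.

*Private cost.* From $v$, move right or up according to a Pólya urn: at displacement $(x,y)$, move right with probability $(x+1)/(x+y+2)$. After $j$ steps the displacement is uniform on $j+1$ points. Stop at the boundary, which is reached within $2n$ steps.

Let $f_e$ be the probability that the path uses edge $e$. The edges available at step $j+1$ have $f_e\le1/(j+1)$, and their $f_e$ sum to at most one. Route $m$ items along independent copies of this path, reversed, and split each rate equally. The expected total delay is at most

$$\sum_e(mf_e+m^2f_e^2)\le2nm+m^2(1+\ln2n).$$

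Hence

$$\mathrm{OPT}(\lambda^{v,m})=O(m^2\log n)\qquad\text{for } m\ge n.\tag{9}$$

*Shared cost.* Fix any design and an item $i$, and let $U_i=\sum_a\mu_a^i$. We claim that

$$\sum_v\delta_{vi}=\Omega(n^4\log^2n)/U_i.\tag{10}$$

We may assume that all $\delta_{vi}$ are finite. Take a shortest-path forest rooted at the whole boundary, and let $x_a\ge1$ be the number of query nodes whose path uses the forest arc $a$. By Cauchy–Schwarz,

$$\sum_v\delta_{vi}\ge\sum_a\frac{x_a}{\mu_a^i}\ge\frac{\Gamma^2}{U_i},\qquad\text{where }\Gamma=\sum_a\sqrt{x_a}.$$

List the arcs on the path of $v$ as $a_1(v),a_2(v),\dots$, starting at $v$. Then $x_{a_j(v)}$ is non-decreasing in $j$, and $\Gamma=\sum_v\sum_jx_{a_j(v)}^{-1/2}$.

For a power of two $r$ with $2\le r\le n/5$, put

$$\Gamma_r=r\,|\{a:x_a\ge r^2\}|+\sum_v\ \sum_{r/2<j\le r}x_{a_j(v)}^{-1/2}.$$

The interior contains at least $(n/10r)^2$ disjoint blocks of size $5r\times5r$. For each of the $r^2$ central nodes of a block, the first $2r$ arcs exist and lie in the block.

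If some central node $v$ has $x_{a_r(v)}\ge r^2$, then the block contains $r$ arcs with $x_a\ge r^2$, and it contributes at least $r^2$ to the first term of $\Gamma_r$. Otherwise each central node contributes at least $1/2$ to the second term. In both cases the block contributes at least $r^2/2$, so $\Gamma_r\ge n^2/200$.

Summed over $r$, the first terms total at most $2\Gamma$ and the second terms at most $\Gamma$. Thus $\Gamma=\Omega(n^2\log n)$, which proves (10).

*The ratio.* Suppose a random design is $\alpha$-competitive on $\lambda^{v,m}$ for all $v$, where $m\ge n$. Summing over $v$ and using (9) and (10) gives

$$\sum_{m/2<i\le m}\mathbb E[1/U_i]=O\Big(\frac{\alpha m^2}{n^2\log n}\Big).$$

By the Jensen and Cauchy–Schwarz inequalities,

$$\sum_{m/2<i\le m}\mathbb E[U_i]=\Omega\big(n^2(\log n)/\alpha\big).$$

But $\sum_iU_i=O(n^2)$. Taking $m=N$ gives $\alpha=\Omega(\log k)$ on $0$-regular demands. For ranked demands, sum over the powers of two $m\in[n,N]$. There are $\Omega(\log N)$ of them because $N\ge n^2$, so $\alpha=\Omega(\log k\log N)$.

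*(b)* Take a complete binary tree of height $h=\log k$. The leaves are the query nodes and have $k$ slots each, and the other nodes have none. Edges between heights $j-1$ and $j$ have rate $\xi^{-j}$, where $\xi=4\alpha hN^2$.

Fix a subtree of height $j$, a leaf $v$ in it, and $m=k2^j$. The first $m$ items fit in this subtree, so $\mathrm{OPT}(\lambda^{v,m})\le2hN^2\xi^j$. If one of them is missing from the subtree, the cost is at least $\xi^{j+1}$. By Markov's inequality, an $\alpha$-competitive design stores all of them in the subtree with probability at least $1/2$.

Hence, for each $j=1,\dots,h$, the items with ranks in $(k2^{j-1},k2^j]$ have at least $\frac12\cdot2^{h-j}\cdot k2^{j-1}=k^2/4$ copies in expectation. The total is at least $hk^2/4=k^2(\log N)/8$.

*(c)* Join an origin and $k$ query nodes to a hub by unit-rate edges. Only the origin has storage. Then $\mathrm{OPT}(\lambda^{v,N})=2N^2$, and per-type queues attain this value.

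With separate queues for all pairs $(v,i)$, the rate of the origin's link is split $kN$ ways. The reciprocals of these rates sum to at least $k^2N^2$. So some $v$ has $\mathbb E[C(\lambda^{v,N})]\ge kN^2$, and the ratio is at least $k/2$. ∎
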